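# The Characteristic of the Field Decides Whether Automata Can Be Learned from a Fallible Teacher

Claude

*Autonomous unpublished manuscript*

## Abstract

Over every field, Boolean functions computed by small weighted automata are learnable in polynomial time from membership and equivalence queries. We determine the fields for which this survives persistent errors in the membership answers. For positive characteristic, we prove that any constant rate of random errors defeats all polynomial-time learners, whatever hypotheses they use and although all counterexamples are correct. This lower bound assumes the pseudorandomness of noisy sparse linear equations and of Goldreich's generator on constant-degree expanders. For characteristic zero, we give an unconditional polynomial-time learner. It succeeds even if an adversary controls the answers on a random 49% of all strings and chooses the counterexamples. We obtain the same dichotomy for learning under an arbitrary distribution when no label is reliable.

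## 1 Introduction

In query learning, labels come from an expert or a device that is sometimes wrong. Such a teacher usually repeats its mistakes, so asking twice does not help. Ron and Rubinfeld (1995) showed that deterministic finite automata (DFAs) can be learned under this *persistent noise*, provided that the inputs are uniform and all strings have the same error rate. The noiseless theory reaches much further. One algorithm exactly learns weighted automata over any field, and with them DFAs, decision trees and sparse polynomials (Beimel et al. 2000). To our knowledge, it has remained open whether this general theorem tolerates persistent noise.

In this paper, we show that the answer depends on the field: *weighted automata tolerate persistent noise exactly when the characteristic is zero*.

For positive characteristic, the hardness of learning parities with noise gives no lower bound by itself, because membership queries make noisy parities easy (Goldreich and Levin 1989). We construct small automata whose *entire noisy truth table is pseudorandom*, so that choosing queries is useless. We then use them as masks, which keeps the problem hard when correct counterexamples are available (Theorem 1).

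For characteristic zero, *it suffices that each answer is independently more likely right than wrong, by some margin*. The error rate may vary arbitrarily between strings, so the expected answers need not have low rank. Our learner maximizes agreement with the teacher over convex sets that contain the truth. Theorem 2 bounds its mistakes on every input sequence, and Theorem 3 derives exact and distribution-free learning.

## 2 Backgrounds

The target is a function $f:\{0,1\}^L\to\{0,1\}$ with $L\ge2$. We write $x_{\le t}$ for the first $t$ bits of $x$ and $x_{>t}$ for the rest. For a function $g$ and sets $U\subseteq\{0,1\}^t$, $V\subseteq\{0,1\}^{L-t}$, let $g[U,V]$ be the matrix with entries $g(uv)$.

The *rank* of $g$ over a field $\mathbb F$ is the largest rank of $g[\{0,1\}^t,\{0,1\}^{L-t}]$ over all cuts $t$. It is subadditive under sums and submultiplicative under pointwise products.

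Let $\mathcal C_{\mathbb F}(r)$ be the class of Boolean functions of rank at most $r$. It depends only on the characteristic of $\mathbb F$. A weighted automaton with $r$ states has rank at most $r$, and a function of rank $r$ has an automaton with $r(L+1)$ states. For every field, the class contains $r$-state DFAs, $r$-state unambiguous automata and decision trees with $r$ leaves.

Put $F=2f-1$. The teacher holds a fixed table $Y:\{0,1\}^L\to\{-1,0,1\}$ and answers the membership query $x$ by $Y(x)$, where $0$ means "I don't know".

**Assumption 1** (Semi-random teacher). *There are independent random variables $S(x)\in[-1,1]$ with $\mathbb E S(x)\ge\gamma>0$ such that $Y(x)F(x)\ge S(x)$ for all $x$. Subject to this, $Y$ may depend arbitrarily on all of $S$.*

The simplest case is *uniform noise*, where each label is flipped independently with probability $\eta<1/2$ and $\gamma=1-2\eta$. The assumption also covers flip rates $\eta(x)\le\eta$ (Massart noise), random omissions, and adversarial answers on a random set of density $\eta$.

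An *equivalence query* submits a circuit and receives either "yes" or a string on which the circuit differs from $f$. Hypotheses have no access to the teacher. The learner knows $r$, $L$ and $\gamma$.

We use $\|\cdot\|$ for Euclidean and operator norms, $\|\cdot\|_{\mathrm F}$ for the Frobenius norm, and $\|\cdot\|_*$ for the nuclear norm.

## 3 Related works

For persistent errors, early results concern special formulas (Goldman, Kearns, and Schapire 1993) and DNF under the uniform distribution (Jackson, Shamir, and Shwartzman 1999). The closest work is that of Ron and Rubinfeld (1995), who compare prefixes by their noisy answers on many suffixes. Other models allow only omissions (Angluin and Slonim 1994; Bshouty and Owshanko 2001), or let the running time grow with the number of wrong answers (Angluin et al. 1997). Khmelnitsky et al. (2022) study noisy automata experimentally. Feldman and Shah (2009) separate several models of faulty teachers using noisy parities. We know of no earlier hardness result for weighted automata with noisy membership queries.

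For the lower bound, the expansion of simple tabulation hashing is due to Thorup (2013), and we give a short proof of the variant we need. Repeating the input so that an automaton can read it several times is due to Pitt and Warmuth (1990). Daniely and Vardi (2021) use local pseudorandom generators to prove hardness of learning DFAs without queries. Our additional step is a low-rank mask that vanishes on the examples and, under noise, hides everything else.

For the algorithm, the loss in noisy accuracy is known to control the clean error (Massart and Nédélec 2006; Chen et al. 2021, Theorem 1). Lemma 3 is a fractional, finite-sample form of that inequality. Nuclear-norm relaxations (Srebro and Shraibman 2005) and the robustness of convex programs to monotone adversaries (Feige and Kilian 2001) are established ideas. Liu and Moitra (2025) and Golowich, Liu, and Shetty (2025) propagate bounded coefficient vectors by convex programming to learn low-rank language models, and our prediction step follows this approach. Their oracles can be resampled or are accurate, whereas ours is permanently wrong on a constant fraction of strings.

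## 4 Main results

### 4.1 Positive characteristic does not tolerate noise

The halving algorithm learns $\mathcal C_{\mathbb F_p}(r)$ from polynomially many equivalence queries. Any lower bound must therefore be computational.

**Definition 1** (Expander). *An $(n,c,d)$-expander is a list of at most $n^c$ edges, each a tuple of $d$ distinct vertices from $[n]$, such that any $q\le n^{0.99}$ edges together contain at least $0.9dq$ vertices.*

Below, *pseudorandom* means that polynomial-size circuits have negligible advantage in distinguishing the vector from a uniform one. An *$\eta$-error* in $\mathbb F_p$ is a uniform element with probability $\eta$, and zero otherwise.

**Assumption 2** (Noisy sparse equations). *Fix a prime $p$, $\eta\in(0,1/2)$ and $c$. For all sufficiently large constants $d$ and every sequence of $(n,c,d)$-expanders, the vector $\big(\sum_{v\in E}y_v+\zeta_E\big)_E$ is pseudorandom. Here $E$ ranges over the edges, $y\in\mathbb F_p^n$ is uniform, and the $\zeta_E$ are independent $\eta$-errors.*

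**Assumption 3** (Goldreich's generator). *Fix $c$. For all sufficiently large constants $d$, there is a predicate $P:\{0,1\}^d\to\{0,1\}$ such that, for every sequence of $(n,c,d)$-expanders and uniform $\sigma\in\{0,1\}^n$, the vector $(P(\sigma_E))_E$ is pseudorandom.*

These are polynomial-security forms of assumptions used in cryptography. See Alekhnovich (2003) and Applebaum et al. (2017) for the first, and Goldreich (2000) and Applebaum and Raykov (2016) for the second. They are stronger than their versions for uniformly random hypergraphs. Structured expanders are a known concern at very long stretch (Oliveira, Santhanam, and Tell 2019), but we use only constant degree and polynomial stretch.

**Theorem 1.** *Fix a field $\mathbb F$ of characteristic $p>0$ and uniform noise of any constant rate $\eta\in(0,1/2)$. No algorithm running in time $\mathrm{poly}(r,L)$ achieves any of the following for all $f\in\mathcal C_{\mathbb F}(r)$, with probability bounded away from zero:*

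*(i) error at most $1/(2p)$ under the uniform distribution, using membership queries;*

*(ii) error at most $0.4$ under every distribution, using membership queries and correctly labeled random examples;*

*(iii) exact identification, using membership and equivalence queries.*

*Part (i) holds with Assumption 2, and parts (ii) and (iii) with Assumptions 2 and 3. Parts (i) and (ii) remain true if the learner may output a list of strings on which its errors are not counted.*

The proof is in Appendix A. For $p=2$, the hard target in part (i) is simply the exclusive-or of constantly many DFAs, where the constant depends on the learner's exponent.

### 4.2 Characteristic zero tolerates semi-random noise

We now describe a predictor for $\mathcal C_{\mathbb R}(r)$. It receives unlabeled strings $x^1,\dots,x^M$, one per round, in $K$ epochs of $B=M/K$ rounds.

Given $\varepsilon,\delta\in(0,1]$, set
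$$
\bar r=r+1,\quad \ell=L+\lceil\ln(1/\delta)\rceil,\quad \nu=10\sqrt{M\ell},\quad \Delta^2=\frac{20L\bar rM\nu}{\gamma},\quad R^2=\frac4{\varepsilon B}.
$$
Choose powers of two $M$ and $K$ such that
$$
M\ge\ell,\qquad K\ge\frac{8L\bar r}{\varepsilon}\log_2(M+2),\qquad R^3\Delta\sqrt M\le\frac{\gamma}{300L}. \tag{1}
$$
We have $R^3\Delta\sqrt M=O\big((K/\varepsilon)^{3/2}(L\bar r/\gamma)^{1/2}(\ell/M)^{1/4}\big)$. With the least admissible $K$, condition (1) therefore holds for some $M=\mathrm{poly}(r,L,1/\gamma,1/\varepsilon,\log(1/\delta))$.

**Definition 2** (Splices and core). *Let $x^0=0^L$. In round $j$, the prefixes of $x^0,\dots,x^{j-1}$ are the old prefixes, and their suffixes are the old suffixes. A splice is a string $uav$ of length $L$, where $u$ is an old prefix, $a$ is a bit and $v$ is an old suffix. The core consists of $x^0$ and the strings of all completed epochs. Let $U_t=\{x_{\le t}\}$ and $V_t=\{x_{>t}\}$, with $x$ ranging over the core.*

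The predictor queries every splice, which takes at most $2LM^2$ queries in total. It predicts only on strings $x$ that are not splices.

For such an $x$, let $s$ be the least $t$ for which $x_{\le t}$ is not old, and let $e$ be the greatest $t$ for which $x_{>t}$ is not old. Then $1\le s\le e\le L-1$, since $s>e$ would make $x=x_{\le s-1}x_sx_{>s}$ a splice. For $s\le t\le e$, neither $x_{\le t}$ nor $x_{>t}$ is old. The prediction $h_j(x)$ is computed in three steps.

1) **Denoise the tables.** For $1\le t\le L-1$, let $Z_t$ maximize $\langle Y[U_{t-1}\{0,1\},V_t],Z\rangle$ over matrices with entries in $[-1,1]$ and $\|Z\|_*\le2\sqrt{\bar r}M$. Let $A_t$ consist of the rows $U_t$ of $Z_t$. Let $A_t^a$ consist of the rows $U_ta$ of $Z_{t+1}$, indexed by $U_t$.

2) **Recover and propagate a row.** Maximize $\langle Y[\{x_{\le s}\},V_s],z\rangle$ over $z\in[-1,1]^{V_s}$ and vectors $c_s,\dots,c_e$ with $c_t\in\mathbb R^{U_t}$ and $\|c_t\|\le R$, subject to
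$$
\|z-A_s^\top c_s\|\le2R\Delta,\qquad \|(A_t^{x_{t+1}})^\top c_t-A_{t+1}^\top c_{t+1}\|\le4R\Delta\quad(s\le t<e).
$$

3) **Recover a column and predict.** Maximize $\langle Y[U_e,\{x_{>e}\}],w\rangle$ over $w\in[-1,1]^{U_e}$ and $\|d\|\le R$, subject to $\|w-A_ed\|\le2R\Delta$. Output $1$ if $\langle c_e,w\rangle>0$, and $0$ otherwise.

Every entry of $Y$ used here belongs to a splice, so evaluating $h_j$ requires no further queries. Each feasible set is bounded and convex, and contains a ball of inverse-polynomial radius around the origin. The ellipsoid method therefore finds, in deterministic polynomial time, a feasible point whose value is within $1$ of the optimum (Grötschel, Lovász, and Schrijver 1988). This is all we mean by "maximize".

**Theorem 2.** *Let $f\in\mathcal C_{\mathbb R}(r)$. With Assumption 1, the following holds with probability at least $1-\delta$ over $S$, simultaneously for all admissible tables $Y$ and all sequences $x^1,\dots,x^M$. There are at most $3\varepsilon M/4$ rounds $j$ in which $x^j$ is not a splice and $h_j(x^j)\ne f(x^j)$.*

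The proof is in Appendix A. To see where the characteristic enters, consider the inner product modulo 2 of the two halves of $x$. Its rank over $\mathbb F_2$ is at most $L/2$. Its middle table of signs is a Hadamard matrix, which has the largest possible nuclear norm. A small rank over $\mathbb F_2$ thus gives step 1 nothing to work with.

### 4.3 Learning from a fallible teacher

Theorem 2 allows the sequence to depend on the noise, and it uses no true labels. The first property gives exact learning, and the second gives learning without any reliable source.

**Theorem 3.** *Let $\mathbb F$ have characteristic zero and $f\in\mathcal C_{\mathbb F}(r)$. With Assumption 1, there are algorithms that achieve the following with probability at least $1-\delta$:*

*(i) using membership and equivalence queries, identify $f$ exactly in time $\mathrm{poly}(r,L,1/\gamma,\log(1/\delta))$, even if the counterexamples are chosen with knowledge of the whole table $Y$;*

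*(ii) using membership queries and unlabeled samples from any distribution $D$, output in time $\mathrm{poly}(r,L,1/\gamma,1/\varepsilon,1/\delta)$ a circuit $h$ and a list $\mathcal B$ of strings such that*
$$\Pr_{x\sim D}[x\notin\mathcal B,\ h(x)\ne f(x)]\le\varepsilon.$$

The proof is in Appendix A. In (ii), the total error is at most $\varepsilon+|\mathcal B|\max_xD(x)$. Some exception for heavy points is necessary, because only one noisy answer separates the zero function from the indicator of a point. Theorem 1 grants the same exception, so the two results match.

**Corollary 1.** *With Assumptions 2 and 3, fix a field $\mathbb F$ and $\eta\in(0,1/2)$. Then $\mathcal C_{\mathbb F}(r)$ is exactly learnable in polynomial time under persistent noise of rate $\eta$ if and only if $\mathbb F$ has characteristic zero. This holds for uniform, Massart and semi-random noise alike.*

## 5 Conclusion

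In this paper, we identify the fields over which query learning of automata tolerates persistent errors. For characteristic zero, a small advantage on each string suffices. For positive characteristic, any constant rate of uniform noise makes learning intractable, under two expander-based assumptions.

We have not derived this hardness from noisy equations with uniformly random coefficients. Our learner also outputs circuits rather than automata, and its polynomial has a high degree. Removing these limitations remains open.

## Appendix A: Proofs

A function has *width* $w$ if it can be computed by reading the input once from left to right, with at most $w$ states at each position. Such a function has at most $w$ distinct rows at every cut, and hence rank at most $w$.

**Lemma 1.** *Fix $k\ge1$, $c=10k^2$ and $d\ge2000(c+1)$. Let $N=2^b$ and $n=d\lceil N^{1/(10k)}\rceil$. For all large $b$, there are maps $g_1,\dots,g_d:\{0,1\}^{kb}\to[n]$ of width $N^2$ such that the $N^k$ edges $(g_1(x),\dots,g_d(x))$ form an $(n,c,d)$-expander.*

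*Proof.* Split $x$ into $k$ blocks of $b$ bits. A *character* is a pair consisting of a block position and a block value. Identify $x$ with the indicator vector of its $k$ characters in $\mathbb F_2^{kN}$. Let $\theta_1,\dots,\theta_d:\mathbb F_2^{kN}\to\mathbb F_2^b$ be independent uniform linear maps.

Call a set of $t$ characters *crowded* if there are $2t$ pairs $(j,y)$ such that:

- each $y$ is supported on these characters, has weight at most $2k$, and satisfies $\theta_j(y)=0$;
- the vectors paired with the same $j$ are linearly independent.

For $1\le t\le kN^{1/(10k)}$, a crowded set of size $t$ exists with probability at most
$$
(kN)^t\big(d(t+1)^{2k}\big)^{2t}N^{-2t}=\big(O(N^{-3/5})\big)^t.
$$
The sum over $t$ is $o(1)$. Fix maps with no crowded set in this range.

Let $X$ be a set of $q\le N^{1/(10k)}$ strings. Number the characters occurring in $X$ so that their frequencies satisfy $w_1\ge\dots\ge w_\tau$, and put $w_{\tau+1}=0$. Then $\tau\le kq$ and $\sum_iw_i=kq$.

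Let $I_j$ be the set of all $i$ that are the highest-numbered character of $x+x'$ for some distinct $x,x'\in X$ with $\theta_j(x)=\theta_j(x')$. Strings of $X$ containing no character of $I_j$ have distinct images, so
$$|\theta_j(X)|\ge q-\sum_{i\in I_j}w_i.$$
Choose one vector $x+x'$ for each $i\in I_j\cap[t]$. These vectors have distinct highest characters, so they are linearly independent, and they are supported on $[t]$. As $[t]$ is not crowded, $\sum_j|I_j\cap[t]|\le2t$. Summation by parts gives
$$
\sum_j\sum_{i\in I_j}w_i=\sum_{t=1}^{\tau}(w_t-w_{t+1})\sum_j|I_j\cap[t]|\le2kq.
$$
Hence $\sum_j|\theta_j(X)|\ge(d-2k)q\ge0.95dq$.

Now split $[n]$ into $d$ equal parts. Let $g_j$ be $\theta_j$ followed by an independent uniform map from $\mathbb F_2^b$ into part $j$. Fix $X$ with $q\le n^{0.99}$ strings, and note that $n^{0.99}\le N^{1/(10k)}$ for large $b$.

Reveal the images of the elements of $\theta_1(X),\dots,\theta_d(X)$ one at a time. Each repeats an earlier image with conditional probability at most $dq/n\le dn^{-0.01}$. The probability that some $X$ of size $q$ has at least $0.05dq$ repeats is therefore at most
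$$
n^{cq}\,2^{dq}\,(dn^{-0.01})^{0.05dq}=\big(O(1/n)\big)^q.
$$
The sum over $q$ is $o(1)$, so some choice of maps gives an expander.

Finally, $g_j$ is computed by storing a partial sum in $\mathbb F_2^b$ and the bits of the current block. This takes at most $N^2$ states. ∎

***Proof (Theorem 1).*** Suppose the learner runs in time $T\le(rL)^a$ for an integer $a$. Put $k=3pa+2$, $N=2^b$ and $r=N^{3p}$, and let $b\to\infty$. Both constructions below have $L=O(b)$. Thus $T=o(N^k)$, and whole truth tables have size polynomial in $N$, hence in the number of vertices of each expander.

We first show how to obtain a teacher from noisy field elements. Let $\Phi:\{0,1\}^L\to\mathbb F_p$ have rank at most $N^3$. Then
$$f=\mathbf 1(\Phi\ne0)=\Phi^{p-1}$$
belongs to $\mathcal C_{\mathbb F}(r)$. Let $W(x)=\Phi(x)+\zeta(x)$, with independent $\eta$-errors $\zeta(x)$.

The channel from $f(x)$ to $\mathbf 1(W(x)\ne0)$ has transition matrix $C=(1-\eta)I+\eta\mathbf 1\pi$, where $\pi=(1/p,1-1/p)$. Let $\Lambda$ be the transition matrix of a bit flip with probability $\eta$. The matrix
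$$
Q=C^{-1}\Lambda=\frac{\Lambda-\eta\mathbf 1\pi\Lambda}{1-\eta}
$$
is stochastic, because all entries of $\Lambda$ are at least $\eta$. Pass each bit $\mathbf 1(W(x)\ne0)$ through $Q$ independently, and write the results as signs. This gives exactly a teacher for $f$ with uniform noise $\eta$. We apply the same procedure to any table $W$, and call the result its teacher.

(i) Let $L=kb$, and take the maps of Lemma 1 with $d$ large enough for Assumption 2. For uniform $y\in\mathbb F_p^n$, put $\Phi(x)=\sum_jy_{g_j(x)}$. Its rank is at most $dN^2\le N^3$, and $W$ is pseudorandom by Assumption 2.

Given a table, run the learner with its teacher for at most $T$ steps. Compute the fraction $\alpha$ of all strings on which the output $h$ agrees with the teacher. Accept if
$$\alpha\ge1-\eta-\frac{3(1-2\eta)}{4p}.$$

Only an $o(1)$ fraction of the strings is queried or listed. For the real table, the flips on unqueried strings are independent given $f$ and the learner's view. By Hoeffding's inequality, with probability $1-o(1)$,
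$$\alpha=1-\eta-(1-2\eta)\Pr_x[h(x)\ne f(x)]\pm o(1).$$
So the test accepts with probability bounded away from zero.

For a uniform table, the teacher's answers are independent with law $\pi Q=\pi\Lambda$. The more likely answer has probability $1-\eta-(1-2\eta)/p$. The test then accepts with probability $o(1)$, contradicting Assumption 2.

(ii) Take $g_1,\dots,g_d$ from Lemma 1, with $d$ and $P$ as in Assumption 3. Let $L=dkb$, and write $x=z^1\cdots z^d$ with $z^j\in\{0,1\}^{kb}$. For uniform $\sigma\in\{0,1\}^n$, define
$$
G(x)=P\big(\sigma_{g_1(z^1)},\dots,\sigma_{g_d(z^d)}\big).
$$
This function has width $2^dN^2$. Let $D$ be uniform on the $N^k$ *diagonal* strings $z\cdots z$. By Assumption 3, the table $\lambda(z)=G(z\cdots z)$ is pseudorandom.

Apply Lemma 1 again, with $dk$ in place of $k$ and a degree $d'$ large enough for Assumption 2. This gives maps $g'_1,\dots,g'_{d'}:\{0,1\}^L\to[n']$. For $1\le i\le L-kb$, draw independent uniform vectors $y^i\in\mathbb F_p^{n'}$ and set
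$$
m_i(x)=\sum_jy^i_{g'_j(x)},\qquad \Phi(x)=G(x)+\sum_{i=1}^{L-kb}(x_i-x_{i+kb})\,m_i(x).
$$
Each difference $x_i-x_{i+kb}$ has rank at most $2$. So $\Phi$ has rank at most $(2^d+2Ld')N^2\le N^3$. On the diagonal all differences vanish, and $f(z\cdots z)=\lambda(z)$.

Let $X_i$ be the set of strings whose first nonzero difference has index $i$. These sets partition the off-diagonal strings. Hybrid $i$ is the pair $(\lambda,W)$ with the entries of $W$ on $X_1\cup\dots\cup X_i$ replaced by independent uniform elements.

We claim that hybrids $i-1$ and $i$ are indistinguishable. Let $(\beta_x)_x$ be a challenge for Assumption 2, equal either to $(m_i(x)+\zeta(x))_x$ or to a uniform vector. Sample $\sigma$ and all $y^{i'}$ with $i'>i$, compute $\lambda$, and fill in $W$ as follows.

- On $X_1\cup\dots\cup X_{i-1}$, use uniform elements.
- On $X_i$, use $G(x)+(x_i-x_{i+kb})\beta_x+\sum_{i'>i}(x_{i'}-x_{i'+kb})m_{i'}(x)$.
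- Elsewhere, $\Phi$ does not involve $y^1,\dots,y^i$. Compute it and add fresh $\eta$-errors.

Multiplication by a nonzero scalar preserves both the uniform law and the law of an $\eta$-error. The two kinds of challenge therefore yield exactly hybrids $i-1$ and $i$, which proves the claim.

There are $O(b)$ hybrids, and the last one can be sampled from $\lambda$ alone. By Assumption 3, we may then replace $\lambda$ by uniform bits.

Given $(\lambda,W)$, run the learner with the teacher of $W$ and examples from $D$ labeled by $\lambda$. Accept if its output agrees with $\lambda$ on at least $55\%$ of the diagonal. In hybrid $0$, the test accepts with probability bounded away from zero, since any output list has mass $o(1)$.

In the final experiment, the learner's queries and examples touch at most $T=o(N^k)$ diagonal strings. The other labels are uniform and independent of its view. The test accepts with probability $o(1)$, a contradiction.

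(iii) We use the simulation of Angluin (1987). For each equivalence query, draw $O(\log T)$ correctly labeled examples. Return a misclassified one if there is one, and otherwise stop and output the hypothesis. The probability of ever stopping at a hypothesis with error above $0.4$ is $o(1)$. An exact learner would therefore contradict (ii). ∎

For the remaining proofs, $F$ has real rank at most $\bar r$. Define
$$\xi(x)=F(x)\big(S(x)-\mathbb ES(x)\big).$$
These variables are independent and centered, and each ranges in an interval of length $2$.

**Lemma 2.** *With probability at least $1-\delta$, we have $\|\xi[U,V]\|\le\nu$ for all cuts and all $U,V$ of size at most $2M$.*

*Proof.* For fixed $U,V$ and unit vectors $\alpha,\beta$, Hoeffding's inequality gives
$$\Pr[\alpha^\top\xi[U,V]\beta\ge\nu/2]\le e^{-\nu^2/8}=e^{-12.5M\ell}.$$
The operator norm is at most twice the maximum of this form over two $1/4$-nets, each of size at most $9^{2M}$. There are at most $(L+1)2^{2ML}$ choices of a cut and nonempty $U,V$. Since $(L+1)2^{2ML}9^{4M}\le e^{12ML}$, a union bound completes the proof. ∎

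**Lemma 3.** *Restrict $F$, $Y$ and $\xi$ to any set of strings. If $Z$ has entries in $[-1,1]$ and $\langle Y,Z\rangle\ge\langle Y,F\rangle-1$, then*
$$\gamma\sum_x(Z(x)-F(x))^2\le2+2\langle\xi,Z-F\rangle.$$

*Proof.* Entrywise, $F-Z=F\,|F-Z|$. By Assumption 1,
$$
1\ge\sum_xYF\,|F-Z|\ge\sum_xS\,|F-Z|\ge\gamma\sum_x|F-Z|-\langle\xi,Z-F\rangle.
$$
It remains to use $(Z-F)^2\le2|Z-F|$. ∎

***Proof (Theorem 2).*** Assume the event of Lemma 2. The rest of the argument is deterministic. The definitions and (1) imply
$$
R\sqrt M\ge2,\qquad \Delta^2\ge\bar rM,\qquad \Delta^2\ge2L\bar r\nu^2,\qquad R^2\Delta\le\frac1{600L}. \tag{2}
$$
In particular, $R\Delta\ge1$ and $R\sqrt{\bar r}\le R^2\Delta$.

**The tables are accurate.** The true table $T_t=F[U_{t-1}\{0,1\},V_t]$ has rank at most $\bar r$ and at most $2M^2$ entries. So $\|T_t\|_*\le2\sqrt{\bar r}M$, and $T_t$ is feasible in step 1. Lemmas 2 and 3 give
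$$
\gamma\|Z_t-T_t\|_{\mathrm F}^2\le2+2\nu\|Z_t-T_t\|_*\le2+8\nu\sqrt{\bar r}M\le\gamma\Delta^2.
$$
Writing $H_t=F[U_t,V_t]$ and $H_t^a=F[U_ta,V_{t+1}]$, we obtain
$$
\|A_t-H_t\|\le\Delta,\qquad\|A_t^a-H_t^a\|\le\Delta. \tag{3}
$$

**Few rounds use a bad row or column.** Fix an epoch and a cut $1\le t\le L-1$. Let $\Pi_t$ be the orthogonal projection of $\mathbb R^{V_t}$ onto the row space of $F[\{0,1\}^t,V_t]$. Its rank is at most $\bar r$. Call $u\in\{0,1\}^t$ *bad* if $\|\xi[\{u\},V_t]\Pi_t\|>R\Delta$.

Every set $U$ of at most $2M$ bad prefixes satisfies
$$
|U|R^2\Delta^2\le\|\xi[U,V_t]\Pi_t\|_{\mathrm F}^2\le\bar r\nu^2\le\frac{\Delta^2}{2L}.
$$
Thus $|U|\le\varepsilon B/(8L)$. As this is less than $2M$, it bounds the number of all bad prefixes at the cut. Define bad suffixes symmetrically, using the column space of $F[U_t,\{0,1\}^{L-t}]$. The same bound holds for them.

Call a round *bad* if its string $x$ is not a splice and $x_{\le s}$ or $x_{>e}$ is bad. Both become old after the round, so each bad prefix or suffix causes at most one bad round in the epoch. Summing over cuts and epochs, there are at most $\varepsilon M/4$ bad rounds.

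**Few rounds are far from the core.** At each cut, fix a factorization
$$F(uv)=\langle\phi_t(u),\psi_t(v)\rangle,\qquad \phi_t(u),\psi_t(v)\in[-1,1]^{\bar r}.$$
To obtain one, take a square submatrix whose order is the rank at this cut and whose determinant is largest in absolute value. By Cramer's rule, every row is a combination of the selected rows with coefficients in $[-1,1]$.

Define
$$
\Gamma_t=I+\sum_{u\in U_t}\phi_t(u)\phi_t(u)^\top,\qquad \Gamma'_t=I+\sum_{v\in V_t}\psi_t(v)\psi_t(v)^\top.
$$
Call a round *far* if its string $x$ is not a splice and, for some $s\le t\le e$,
$$
\phi_t(x_{\le t})^\top\Gamma_t^{-1}\phi_t(x_{\le t})>R^2\quad\text{or}\quad\psi_t(x_{>t})^\top(\Gamma'_t)^{-1}\psi_t(x_{>t})>R^2.
$$
We use the standard determinant potential $\Psi=\prod_{t=1}^{L-1}\det\Gamma_t\det\Gamma'_t$, which never decreases. Each matrix has trace at most $\bar r(M+2)$, even after the last epoch. By (1),
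$$0\le\log_2\Psi\le2L\bar r\log_2(M+2)\le\varepsilon K/4.$$

A prefix or suffix that makes a round far is not old. These witnesses are therefore distinct and outside the current sets $U_t,V_t$, and they join those sets when the epoch ends. For positive definite $\Gamma$,
$$\det\Big(\Gamma+\sum_iy_iy_i^\top\Big)\ge\det\Gamma\cdot\Big(1+\sum_iy_i^\top\Gamma^{-1}y_i\Big).$$
Multiplying over all the matrices shows that an epoch with $q$ far rounds multiplies $\Psi$ by at least $1+qR^2$.

An epoch with at least $\varepsilon B/4$ far rounds thus at least doubles $\Psi$, so there are at most $\varepsilon K/4$ such epochs. The total number of far rounds is at most $(\varepsilon K/4)B+K(\varepsilon B/4)=\varepsilon M/2$.

It remains to prove that the prediction on a non-splice $x$ is correct when the round is neither bad nor far.

**The truth is feasible.** For $s\le t\le e$, let $y=\Gamma_t^{-1}\phi_t(x_{\le t})$ and $c_t^*(u)=\langle\phi_t(u),y\rangle$ for $u\in U_t$. Then
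$$\phi_t(x_{\le t})-\sum_{u\in U_t}c_t^*(u)\phi_t(u)=y,\qquad \|y\|^2+\|c_t^*\|^2=y^\top\Gamma_ty\le R^2.$$
The same argument applies to suffixes. We obtain vectors $c_t^*,d_t^*$ of norm at most $R$ with
$$
\Big|F(x_{\le t}v)-\sum_{u\in U_t}c_t^*(u)F(uv)\Big|\le R\sqrt{\bar r}\quad\text{for all }v\in\{0,1\}^{L-t}, \tag{4}
$$
$$
\Big|F(ux_{>t})-\sum_{v\in V_t}d_t^*(v)F(uv)\Big|\le R\sqrt{\bar r}\quad\text{for all }u\in\{0,1\}^t. \tag{5}
$$
By (2), any vector of at most $M$ such residuals has norm at most $R\Delta$.

Let $\rho=(F(x_{\le s}v))_{v\in V_s}$ and $\kappa=(F(ux_{>e}))_{u\in U_e}$. By (3) and (4), $\|\rho-A_s^\top c_s^*\|\le2R\Delta$. Likewise, both $(A_t^{x_{t+1}})^\top c_t^*$ and $A_{t+1}^\top c_{t+1}^*$ are within $2R\Delta$ of $(F(x_{\le t+1}v))_{v\in V_{t+1}}$. So $(\rho,c^*)$ is feasible in step 2. By (3) and (5), $(\kappa,d_e^*)$ is feasible in step 3.

**The recovered row and column are accurate.** Let $z$, $c_s,\dots,c_e$ and $w$ be the computed solutions. By (3), $\|z-H_s^\top c_s\|\le3R\Delta$. Both $\rho$ and $H_s^\top c_s$ lie in the range of $\Pi_s$, so $\|(I-\Pi_s)(z-\rho)\|\le3R\Delta$.

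Put $\omega=(\xi(x_{\le s}v))_{v\in V_s}$. Both $\omega$ and $z-\rho$ have norm at most $2\sqrt M$. Since the round is not bad,
$$
\langle\omega,z-\rho\rangle\le\|\Pi_s\omega\|\,\|z-\rho\|+3R\Delta\|\omega\|\le8R\Delta\sqrt M.
$$
Lemma 3 and (1) now give
$$
R^2\|z-\rho\|^2\le\frac{18R^3\Delta\sqrt M}{\gamma}\le\frac1{16}.
$$
The transposed argument applies to $w$. Hence
$$
R\|z-\rho\|\le\tfrac14,\qquad R\|w-\kappa\|\le\tfrac14. \tag{6}
$$

**Errors add along the string.** For $s\le t\le e$, define
$$\mu_t=\sum_{u\in U_t}c_t(u)F(ux_{>t}).$$
By (5), $|\mu_t-c_t^\top H_td_t^*|\le R^2\Delta$.

For $t<e$ and $a=x_{t+1}$, applying (5) at cut $t+1$ to the prefixes $U_ta$ also gives $|\mu_t-c_t^\top H_t^ad_{t+1}^*|\le R^2\Delta$. The constraints of step 2 and (3) give $\|c_t^\top H_t^a-c_{t+1}^\top H_{t+1}\|\le6R\Delta$. Therefore
$$|\mu_t-\mu_{t+1}|\le8R^2\Delta.$$

At the first cut, (2), (5) and (6) yield
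$$
|F(x)-\mu_s|\le|F(x)-\langle\rho,d_s^*\rangle|+R\|\rho-H_s^\top c_s\|+R^2\Delta\le\tfrac14+5R^2\Delta.
$$
At the last cut, $\mu_e=\langle c_e,\kappa\rangle$, so $|\mu_e-\langle c_e,w\rangle|\le1/4$ by (6). Since $e-s\le L-2$,
$$
|F(x)-\langle c_e,w\rangle|\le\tfrac12+8LR^2\Delta<1.
$$
As $F(x)=\pm1$, the prediction is correct. Mistakes thus occur only in bad or far rounds, and there are at most $3\varepsilon M/4$ of them. ∎

***Proof (Theorem 3).*** In characteristic zero, $\mathcal C_{\mathbb F}(r)=\mathcal C_{\mathbb R}(r)$.

(i) Run the predictor with $\varepsilon=1$, and store the true label of every counterexample. In round $j$, submit the circuit that uses $h_j$ on non-splices. On a splice it uses the stored label, or $0$ if none is stored.

If the counterexample is a splice, update the circuit and ask again in the same round. Otherwise, take the counterexample as $x^j$ and start the next round.

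A splice remains a splice, so the first case occurs at most $2LM^2$ times. Every completed round is a mistake on a non-splice. On the event of Theorem 2, the learner therefore cannot complete $M$ rounds. It receives "yes" within $2LM^2+M$ equivalence queries.

(ii) Run the predictor with parameters $\varepsilon\delta/2$ and $\delta/2$ on independent samples $x^1,\dots,x^M$ from $D$. Choose $J\in[M]$ uniformly. Output the list $\mathcal B$ of splices of round $J$, and $h=h_J$ extended by $0$ on $\mathcal B$.

Condition on $S$ and $Y$ satisfying the event of Theorem 2. The sample $x^j$ is independent of $h_j$ and of the splices of round $j$. The expectation of $\Pr_{x\sim D}[x\notin\mathcal B,\ h(x)\ne f(x)]$ therefore equals the expected fraction of rounds with a mistake on a non-splice, which is at most $\varepsilon\delta/2$.

By Markov's inequality, this error exceeds $\varepsilon$ with probability at most $\delta/2$. Adding the failure probability $\delta/2$ of Theorem 2 completes the proof. ∎
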